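# Skewed couplings separate the maximum from the minimum in random Quadratic Unconstrained Binary Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Quadratic Unconstrained Binary Optimization (QUBO) concerns the optima of $H(J,\eta)=N^{-1/2}\sum_{i,j}J_{i,j}\eta_i\eta_j$ over $\eta\in\{0,1\}^N$. For independent, identically distributed, centered couplings of variance one, the maximum per particle and the modulus of the minimum per particle are known to be asymptotically equal. We ask which of the two is larger.

We show that the skewness decides. Suppose that the couplings have a finite fifth moment and third moment $\kappa>0$. Then, for large $N$, the expected maximum per particle exceeds the expected modulus of the minimum per particle by an amount of exact order $\kappa/\sqrt N$. The roles are exchanged when $\kappa<0$. In the diluted case with large average degree $d$, the same holds with $d$ in place of $N$. If moreover $d=o(N)$, the inequality holds for the individual instance with probability tending to one. The effect is proportional to the energy lost by intersecting two nearly optimal sets of particles, which we bound above and below by absolute constants. We do not identify a limiting constant.

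## 1 Introduction

Let $J$ be a real $N\times N$ matrix and consider
$$H(J,\eta)=\frac1{\sqrt N}\sum_{1\le i,j\le N}J_{i,j}\eta_i\eta_j,\qquad \eta\in\{0,1\}^N. \tag{1}$$
In combinatorial optimization, (1) is the objective function of QUBO, and random choices of $J$ serve as benchmarks. In statistical mechanics it is the Hamiltonian of a mean field lattice gas, the analogue for particles of the Sherrington–Kirkpatrick (SK) model.

For Gaussian couplings, the limiting free energy is covered by the work of Panchenko [15]. Scoppola and Troiani [18] studied the ground state, and Erba, Krzakala, Pérez Ortiz and Zdeborová [8] studied the problem with a fixed number of particles. For the SK model, Carmona and Hu [3] and Chatterjee [4] proved that the law of the couplings is irrelevant to leading order. Dembo, Montanari and Sen [7] proved a result of the same kind for sparse graphs of large degree. Corrections in the degree have been computed in the physics literature [16], and universality of SK fluctuations near the critical temperature was recently obtained under three matching moments [6].

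Isopi, Scoppola and Troiani [11] proved universality for (1). When third moments are finite, they showed that changing the law of the couplings moves the expected optima per particle by $O(N^{-1/6})$. To our knowledge this is the best rate available for (1). They also studied the minimum and the maximum side by side, and simulated both for centered exponential couplings.

That experiment suggests a question. For a symmetric law, the maximum and minus the minimum have the same distribution. For an asymmetric law, universality says only that they are close. *Which one is larger, and by how much?*

We show that, under a fifth moment assumption and for large $N$, positive skewness raises the maximum and lowers the modulus of the minimum. Both effects have exact order $N^{-1/2}$. In particular, $N^{-1/2}$ is the true rate of universality for such couplings.

The sign comes from the alphabet $\{0,1\}$. Identify a configuration with its set of particles. The response of the free energy to the third moment turns out to be governed by
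$$H(S)-H(S\cap S'),$$
where $S,S'$ are independent samples from the Gibbs measure at low temperature. The set $S\cap S'$ is itself a configuration, so it cannot have much more energy than the nearly optimal $S$. For spins $\pm1$ the same computation gives $H(\mathbf 1)-H(\sigma\sigma')$, whose sign is not fixed by optimality. Most of our work goes into showing that the loss is strictly positive on the relevant scale, and that it survives at zero temperature.

Several ingredients come from earlier work. The comparison of laws follows the Lindeberg scheme of [3, 4, 11], and we use the zero bias transformation of [10]. Our entropy estimate uses the pinning method of [14, 17]. It is an upper bound of the form predicted for the SK model by Thouless, Anderson and Palmer [19]. For the Gaussian SK model, the related estimate $1-q_\beta\asymp\beta^{-2}$ on the Parisi measure was proved in [5], building on [13]. Lemma 4.4 is a form of replica symmetry breaking; compare [1] for the SK model. Its proof is in the spirit of the Ghirlanda–Guerra identities [9]. We make no use of the Parisi formula.

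Section 2 states the results. Section 3 relates them to the simulations of [11] and gives a conjecture. Section 4 contains the proofs.

## 2 Main results

A *coupling matrix* is an $N\times N$ matrix whose $N^2$ entries are independent and identically distributed, with mean $0$ and variance $1$. Their law may depend on $N$. As in [11], we write
$$\max_\eta H(J,\eta)=N\,m_{\max,N}(J),\qquad \min_\eta H(J,\eta)=-N\,m_{\min,N}(J).$$
Thus $m_{\min,N}(J)=m_{\max,N}(-J)\ge0$. Let $g_N$ be the common expectation of these two quantities for standard Gaussian couplings.

The *diluted case* with density $\rho\in(0,1]$ and weight $\xi$ is
$$J_{i,j}=\rho^{-1/2}B_{i,j}\xi_{i,j}. \tag{2}$$
Here the $B_{i,j}$ are Bernoulli variables with mean $\rho$, the $\xi_{i,j}$ are copies of $\xi$, and all are independent. We call $d=\rho N$ the average degree. The dense case is $\rho=1$.

**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following property. Let $\mathbb E\xi=0$, $\mathbb E\xi^2=1$, $\mathbb E|\xi|^5<\infty$ and $\kappa=\mathbb E\xi^3$. There is $d_0$, depending only on $\kappa$ and $\mathbb E|\xi|^5$, such that the following holds for the couplings (2) whenever $d\ge d_0$.*

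*(a) If $\kappa>0$, then*
$$\frac{c\kappa}{\sqrt d}\le \mathbb E\,m_{\max,N}-g_N\le\frac{C\kappa}{\sqrt d},\qquad \frac{c\kappa}{\sqrt d}\le g_N-\mathbb E\,m_{\min,N}\le\frac{C\kappa}{\sqrt d}.$$

*(b) If $\kappa>0$, then*
$$\mathbb P\Big(m_{\max,N}-m_{\min,N}\le \frac{c\kappa}{\sqrt d}\Big)\le\frac{C\rho}{\kappa^2}.$$

*(c) If $\kappa=0$, then both expectations are within $C_\xi\,d^{-3/5}\log^2 d$ of $g_N$, where $C_\xi$ depends only on $\mathbb E|\xi|^5$.*

*For $\kappa<0$, (a) and (b) hold with $|\kappa|$ in place of $\kappa$ and with the two optima exchanged.*

Theorem 2.1 follows from a comparison between arbitrary laws. Put
$$s(J)=\frac{\mathbb E J_{1,1}^3}{\sqrt N},\qquad \varepsilon(J)=\frac{(\mathbb E|J_{1,1}|^5)^{1/3}}{\sqrt N}.$$

**Theorem 2.2.** *There are absolute constants $c_0,C_0,\varepsilon_0>0$ with the following property. Let $J,Y$ be $N\times N$ coupling matrices with $\max\{\varepsilon(J),\varepsilon(Y)\}\le\varepsilon\le\varepsilon_0$. Then there is $\lambda\in[c_0,C_0]$, possibly depending on $N$, $\varepsilon$ and the two laws, such that*
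$$\Big|\mathbb E\,m_{\max,N}(J)-\mathbb E\,m_{\max,N}(Y)-\lambda\big(s(J)-s(Y)\big)\Big|\le C_0\,\varepsilon^{6/5}\log^2(1/\varepsilon).$$

The coefficient $\lambda$ is expressed through the Gibbs measure of a truncated matrix. We absorb the factor $N^{-1/2}$ into the entries. Call an $N\times N$ matrix $X$ with independent, identically distributed entries *$\beta$-admissible* if
$$N\ge\beta^5,\quad \mathbb EX_{1,1}=0,\quad N\,\mathbb EX_{1,1}^2=1,\quad N\,\mathbb EX_{1,1}^4\le2\beta^{-5},\quad |X_{1,1}|\le\beta^{-1}. \tag{3}$$
For subsets of $[N]=\{1,\dots,N\}$ write
$$X(A,B)=\sum_{i\in A,\,j\in B}X_{i,j},\qquad H(S)=X(S,S).$$
The Gibbs measure gives $S$ a probability proportional to $\exp(\beta H(S))$. Let $\Sigma$ be its Shannon entropy, and let $\langle\cdot\rangle$ denote the average over independent samples $S,S'$. Define
$$\Lambda(X)=\frac\beta N\,\mathbb E\big\langle H(S)-H(S\cap S')\big\rangle .$$

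**Theorem 2.3.** *There are absolute constants $\beta_0,c,C>0$ such that, for $\beta\ge\beta_0$ and every $\beta$-admissible $X$:*

*(a) $\mathbb E\,\Sigma\le CN\beta^{-2}\log^2\beta$;*

*(b) $c\le\Lambda(X)\le C$.*

In Theorem 2.2, $\lambda$ is an average of $\Lambda/6$ along a path of laws, at $\beta=\varepsilon^{-2/5}$.

## 3 Conjectures and comparison with numerical results

The centered exponential law simulated in [11] has $\kappa=2$. For large $N$, Theorem 2.1(a) therefore places the expected maximum above the Gaussian value and the expected modulus of the minimum below it. Each lies at a distance of order $N^{-1/2}$.

The diluted simulations of [11] use $\rho=N^{\delta-2}$ with $1<\delta<2$ and Gaussian weights. By part (c), the expected optima differ from those of the dense Gaussian model of the same size by $O(N^{-3(\delta-1)/5}\log^2N)$. With skewed weights, the difference has exact order $N^{-(\delta-1)/2}$. By part (b), the sign of the skewness then determines which optimum is larger in all but a fraction $O(N^{\delta-2})$ of the instances.

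We expect the coefficient to converge, but have no proof.

**Conjecture 3.1.** *There is a universal $\Lambda_*>0$ such that, for every $\xi$ as in Theorem 2.1,*
$$\sqrt d\;\mathbb E[m_{\max,N}-m_{\min,N}]\to\kappa\Lambda_*/3\qquad\text{as } d\to\infty.$$

## 4 Proofs

Unless otherwise stated, $X$ is $\beta$-admissible and $\beta$ exceeds a large absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. We use the inequalities of Bernstein and Efron–Stein and Gaussian concentration in their standard forms [2].

Let $\eta,\eta'$ be the indicator vectors of $S,S'$, and put
$$\bar H=\max_SH(S),\qquad F=\frac1\beta\log\sum_S\mathrm e^{\beta H(S)},\qquad D=\frac{|S\triangle S'|}N .$$
Since $F=\langle H\rangle+\Sigma/\beta$ and $\langle H\rangle\le\bar H\le F$,
$$0\le F-\bar H\le\Sigma/\beta,\qquad 0\le\bar H-\langle H\rangle\le\Sigma/\beta. \tag{4}$$
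Counting configurations gives
$$\langle\mathbf 1\{H(S)<\bar H-2N/\beta\}\rangle\le2^N\mathrm e^{-2N}\le \mathrm e^{-N}. \tag{5}$$

For an entry $e=(i,j)$ write $\eta_e=\eta_i\eta_j$ and $\partial_e=\partial/\partial X_e$. Then $\partial_eF=\langle\eta_e\rangle$ and
$$\chi_e:=\partial_e^2F=\beta\langle\eta_e\rangle(1-\langle\eta_e\rangle).$$
For $1\le n\le3$, any derivative of order $n$ of a Gibbs probability is at most $C\beta^n$ times that probability in modulus. These derivatives sum to zero over the configurations, and $\langle|\eta_e-\langle\eta_e\rangle|\rangle=2\chi_e/\beta$. Hence
$$|\partial_{e_1}\cdots\partial_{e_n}\partial_eF|\le C\beta^{n-1}\chi_e,\qquad 1\le n\le3. \tag{6}$$

Call a locally Lipschitz function $g\ge0$ of the matrix *stable in $e$* if $|\partial_eg|\le C\beta g$. Such a function changes by at most a constant factor when $X_e$ moves in $[-1/\beta,1/\beta]$. By (6), $\chi_e$ is stable in every entry.

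We first collect three general facts. The first is an approximate integration by parts.

**Lemma 4.1.** *Let $\mathcal E$ be a set of $n\in\{1,2\}$ entries and let $f$ be a smooth function of $X$. Put*
$$\Pi=N^n\prod_{e\in\mathcal E}X_e,\qquad \phi=\Big(\prod_{e\in\mathcal E}\partial_e\Big)f,$$
*and let $\phi^0$ be $\phi$ with the entries in $\mathcal E$ set to zero. Then $|\mathbb E[\Pi f]|\le\sup|\phi|$. Suppose also that $|\partial_e\phi|\le g$ for $e\in\mathcal E$, with $g$ stable in these entries. Then $\mathbb E[\Pi f]$, $\mathbb E\phi$ and $\mathbb E\phi^0$ differ from one another by at most $C\beta^{-5/2}\,\mathbb Eg$.*

*Proof.* Let $X_e^*$ have density $x\mapsto N\mathbb E[X_e\mathbf 1\{X_e>x\}]$. This is the zero bias law of $X_e$. It is supported in $[-1/\beta,1/\beta]$ and, by Fubini's theorem, $N\mathbb E[X_e\psi(X_e)]=\mathbb E\psi'(X_e^*)$ for continuously differentiable $\psi$. Thus $\mathbb E[\Pi f]$ is the expectation of $\phi$ after the entries in $\mathcal E$ are replaced by independent zero bias variables. This proves the first claim.

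By (3) and the Cauchy–Schwarz inequality,
$$\mathbb E|X_e^*|=\tfrac N2\,\mathbb E|X_e|^3\le\beta^{-5/2},\qquad \mathbb E|X_e|\le N^{-1/2}\le\beta^{-5/2}.$$
When the entries in $\mathcal E$ take values $x_e\in[-1/\beta,1/\beta]$, stability gives $|\phi-\phi^0|\le Cg^0\sum_e|x_e|$. Here $g^0$, the value of $g$ at $x_e=0$, is independent of those entries and satisfies $\mathbb Eg^0\le C\mathbb Eg$. The second claim follows. ∎

Set
$$L=\log\beta,\qquad u_0=L/\beta^2,\qquad \tilde D=\max(D,u_0),\qquad \omega(u)=u^{3/2}\sqrt{\log(\mathrm e/u)}.$$

**Lemma 4.2.** *With probability at least $1-\mathrm e^{-\sqrt N}$, for all $u_0\le a\le b\le1$ and all sets with $|A|\le aN$ and $|B|\le bN$,*
$$|X(A,B)|+|X(B,A)|\le CNb\sqrt{a\log(\mathrm e/b)}.$$

*Proof.* Rounding up, we may take $a$ and $b$ to be powers of $1/2$. There are at most $(\mathrm e/b)^{2bN}$ pairs $(A,B)$. Bernstein's inequality gives
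$$\mathbb P\big(|X(A,B)|>\sqrt{2abNt}+t/\beta\big)\le2\mathrm e^{-t}.$$
Take $t=3bN\log(\mathrm e/b)$. Since $\log(\mathrm e/b)\le CL\le C\beta^2a$, the term $t/\beta$ is at most a constant times the square root term. A union bound finishes the proof, because $bN\ge u_0N\ge N^{3/5}$ and there are $O(\log^2N)$ pairs $(a,b)$. ∎

Outside this event we still have $|X(A,B)|\le N^2$. Its complement therefore contributes less than any power of $1/N$ to the expectations below, and we omit that contribution. On the event,
$$|X(A,B)|\le CN\omega(\tilde D)\qquad\text{for all }A,B\subset S\triangle S'. \tag{7}$$

**Lemma 4.3.** *There are absolute constants $c_1,a_0>0$ such that:*

*(a) $c_1N\le\mathbb E\langle H\rangle\le\mathbb E\bar H\le CN$.*

*(b) With probability at least $1-C/N$, we have $\bar H\ge c_1N$, and $H(S)\le\bar H/2$ for every $S$ with $\min(|S|,|S^c|)<a_0N$.*

*(c) $\sum_e\mathbb E\chi_e\le CN^2$, $\ \mathbb E\chi_e\le C$ for off-diagonal $e$, and $\beta\,\mathbb E\langle D\rangle\le C$.*

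*Proof.* (a) The upper bound is Lemma 4.2 with $a=b=1$. For the lower bound, let $I=\{1,\dots,\lfloor N/2\rfloor\}$ and
$$S=I\cup\{i\notin I:X(\{i\},I)>0\}.$$
The entries not used to define $S$ are centered and independent of $S$. Hence $\mathbb EH(S)=\sum_{i\notin I}\mathbb E\,X(\{i\},I)_+$. Each $X(\{i\},I)$ is centered, with variance at least $1/3$ and fourth moment at most $4$. Thus $\mathbb E\bar H\ge2c_1N$ for some $c_1>0$. Now use (4) and $\Sigma\le N\log2$.

(b) The Efron–Stein inequality gives $\operatorname{Var}\bar H\le N$, and $\operatorname{Var}H([N])=N$. So, with probability at least $1-C/N$, we have $\bar H\ge c_1N$ and $H([N])\le c_1N/4$, and the event of Lemma 4.2 occurs. If $|S|<a_0N$, then $H(S)\le CN\omega(a_0)$. If $|S^c|<a_0N$, then
$$H(S)=H([N])-X(S^c,[N])-X(S,S^c)\le c_1N/4+CN\sqrt{a_0}.$$
It suffices to choose $a_0$ small.

(c) By Lemma 4.1 and (6),
$$N\,\mathbb E\langle H\rangle=\sum_eN\,\mathbb E[X_e\partial_eF]=\big(1+O(\beta^{-3/2})\big)\sum_e\mathbb E\chi_e .$$
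This gives the first bound, and the second follows by symmetry. Next,
$$\sum_e\chi_e=\beta\langle|S|^2-|S\cap S'|^2\rangle\ge\beta\langle|S|\,|S\setminus S'|\rangle .$$
By (b) and (5), $\mathbb E\langle\mathbf 1\{|S|<a_0N\}\rangle\le C/N$. Therefore $\beta\,\mathbb E\langle|S\setminus S'|\rangle\le CN+C\beta$, which is the last bound. ∎

### 4.1 Proof of Theorem 2.3(a)

We condition on the first $k$ sites, for a value of $k$ at which the remaining correlations are small.

Let $M=\lfloor N/\beta\rfloor$. For $k\le M$, let $\pi$ be the Gibbs law of $\tau=(\eta_1,\dots,\eta_k)$, and let $\langle\cdot\rangle_\tau$ be the conditional Gibbs average. Write $p_i$, $v_i=p_i(1-p_i)$ and $\gamma_{ij}$ for the conditional means, variances and covariances of the $\eta_i$. Let $\mathbf E$ average over $X$ and over $\tau\sim\pi$.

By symmetry, $V_k=\mathbf Ev_i$ is the same for all $i>k$. Lemma 4.3(c) gives $V_0\le C/\beta$. We claim that
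$$V_k\le Cu_0\qquad\text{for some }k\le M. \tag{8}$$

**Choice of $k$.** If $V_M\le\beta^{-2}$, then (8) holds. Otherwise $V_0/V_M\le\beta^2$, and some $k<M$ satisfies
$$1-V_{k+1}/V_k\le\log(V_k/V_{k+1})\le2L/M.$$
Fix this $k$. Conditioning on the binary variable $\eta_i$ lowers the variance of $\eta_j$ by $\gamma_{ij}^2/v_i$ on average. Hence $V_k-V_{k+1}=\mathbf E[\gamma_{ij}^2/v_i]$ for distinct $i,j>k$. The Cauchy–Schwarz inequality and $N\ge\beta^5$ give
$$\mathbf E|\gamma_{ij}|\le V_k\sqrt{2L/M}\le CV_ku_0. \tag{9}$$
Put $\bar v=N^{-1}\sum_iv_i$ and $Q=(\mathbf E\bar v^2)^{1/2}$, so that $V_k\le2Q$. We may assume $Q\ge u_0$. We estimate $\mathbf E\sum_{i,j}X_{i,j}\gamma_{ij}$ from both sides.

**Lower bound.** Let $e=(i,j)$ with distinct $i,j>k$. Direct differentiation gives
$$\partial_e\pi=\beta\pi\big(\langle\eta_e\rangle_\tau-\langle\eta_e\rangle\big),\qquad \partial_ep_i=\beta\langle\eta_e\rangle_\tau(1-p_i)\in[0,\beta v_i],$$
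$$\partial_e\gamma_{ij}=\beta(p_ip_j+\gamma_{ij})\big((1-p_i)(1-p_j)-\gamma_{ij}\big)=\beta(v_iv_j+\zeta\gamma_{ij}),$$
where $\zeta=(1-p_i)(1-p_j)-\langle\eta_e\rangle_\tau\in[-1,1]$. Define
$$f=\sum_\tau\pi(\tau)\gamma_{ij},\qquad g=\sum_\tau\pi(\tau)\big(v_iv_j+|\gamma_{ij}|\big).$$
The formulas above show that $g$ is stable in $e$, that $|\partial_e^2f|\le C\beta^2g$, and that
$$\partial_ef\ge\beta\sum_\tau\pi(\tau)\big(v_iv_j-2|\gamma_{ij}|\big).$$
Lemma 4.1 then yields
$$N\,\mathbf E[X_{i,j}\gamma_{ij}]\ge\tfrac\beta2\,\mathbf E[v_iv_j]-3\beta\,\mathbf E|\gamma_{ij}|.$$
We sum over $i\ne j$ and use (9). The diagonal terms are controlled by $\sum_iv_i^2\le N\bar v$ and $|\sum_iX_{i,i}v_i|\le N\bar v/\beta$. Since $1/N$ and $\beta^{-2}$ are at most $u_0$,
$$\mathbf E\sum_{i,j}X_{i,j}\gamma_{ij}\ge\beta N\big(\tfrac12Q^2-CQu_0\big). \tag{10}$$

**Upper bound.** Sample $\eta,\eta'$ independently given $\tau$. By (7),
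$$\sum_{i,j}X_{i,j}\gamma_{ij}=\tfrac12\big\langle(\eta-\eta')^TX(\eta-\eta')\big\rangle_\tau\le CN\sqrt L\,\big(\langle D^2\rangle_\tau^{3/4}+u_0^{3/2}\big).$$
Two distinct sites $i,j$ both belong to $S\triangle S'$ with conditional probability
$$2\big(P_{11}P_{00}+P_{10}P_{01}\big)\le4v_iv_j+8|\gamma_{ij}|,$$
where $P$ is the conditional law of $(\eta_i,\eta_j)$. So (9) gives
$$\mathbf E\langle D^2\rangle_\tau\le4Q^2+CQu_0\le CQ^2.$$
Since $\sqrt L=\beta\sqrt{u_0}$, Jensen's inequality bounds the left side of (10) by $C\beta N\sqrt{u_0}\,Q^{3/2}$. Therefore $Q^2\le CQu_0+C\sqrt{u_0}\,Q^{3/2}$. This forces $Q\le Cu_0$ and proves (8).

**The entropy.** Let $h$ be the binary entropy function. It is concave, and $h(p)\le h(2p(1-p))$. The chain rule, subadditivity of entropy and Jensen's inequality give
$$\mathbb E\Sigma\le M\,h(2V_0)+N\,h(2V_k)\le CNL^2/\beta^2.\qquad∎$$

### 4.2 Proof of Theorem 2.3(b)

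**The upper bound.** Let $A=S\setminus S'$ and $B=S'\setminus S$. Expanding the quadratic form gives
$$H(S\cap S')+H(S\cup S')=H(S)+H(S')+X(A,B)+X(B,A).$$
Since $H(S\cup S')\le\bar H$, (7) implies
$$H(S)-H(S\cap S')\le\bar H-H(S')+CN\tilde D.$$
By (4) and Lemma 4.3(c),
$$\Lambda(X)\le\mathbb E\Sigma/N+C\beta\,\mathbb E\langle\tilde D\rangle\le C.$$

The lower bound needs two lemmas. The first says that two samples are macroscopically distant with probability of order $1/\beta$.

**Lemma 4.4.** *There are absolute constants $\theta,c>0$ such that $\beta\,\mathbb E\langle\mathbf 1\{D\ge\theta\}\rangle\ge c$.*

*Proof.* Let $r(S)=X(S,[N])$ be the sum of the rows indexed by $S$. We have
$$X(S,[N])+X([N],S)=H(S)+H([N])-H(S^c).$$
The quantity $\langle(1-\eta_i)(1-\eta_j)\rangle$ is nonincreasing in the centered variable $X_{i,j}$. Hence $\mathbb E\langle H(S^c)\rangle\le0$. Transposing $X$ changes neither its law nor $H$, so $\mathbb E\langle r(S)\rangle\ge\frac12\mathbb E\langle H\rangle\ge c_1N/2$. Consequently
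$$cN^2\le\mathbb E\langle r(S)^2\rangle=\sum_{i,j,k,l}\mathbb E[X_{i,k}X_{j,l}\,\partial_{(i,j)}F]. \tag{11}$$

We compare this sum with
$$\frac1N\sum_{i,j,k,l}\mathbb E[X_{i,j}\,\partial_{(i,k)}\partial_{(j,l)}F]. \tag{12}$$
Suppose that $i,j,k,l$ are distinct. By Lemma 4.1, (6) and Lemma 4.3(c), the corresponding terms of (11) and (12) both equal
$$N^{-2}\big(\mathbb E\,\partial_{(i,j)}\partial_{(i,k)}\partial_{(j,l)}F+O(\beta^{-1/2})\big).$$
There are $O(N^3)$ other terms. The $N^2$ terms of (11) with $(i,k)=(j,l)$ are at most $1/N$ each. All the remaining ones are $O(\beta^2/N^2)$, by the first claim of Lemma 4.1. The two sums thus differ by $O(N^2\beta^{-1/2}+N\beta^2)$, and (12) is also at least $cN^2$.

Let $w=(|S|\eta-|S'|\eta')/N$. Then
$$\sum_{k,l}\partial_{(i,k)}\partial_{(j,l)}F=\beta\operatorname{Cov}\big(|S|\eta_i,|S|\eta_j\big)=\tfrac12\beta N^2\langle w_iw_j\rangle,$$
where the covariance is taken under the Gibbs measure. Therefore
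$$\beta\,\mathbb E\langle w^TXw\rangle\ge cN.$$

Write $w=\alpha(\eta-\eta')+\delta\eta'$, with $\alpha=|S|/N\le1$ and $|\delta|\le D$. Lemma 4.2 gives
$$|w^TXw|\le CN\big(\omega(\tilde D)+D\sqrt{\tilde D}+D^2\big)\le CN\tilde D^{5/4}.$$
As $\beta u_0^{5/4}\to0$, it follows that $\beta\,\mathbb E\langle D^{5/4}\rangle\ge c$. By Lemma 4.3(c), the event $\{D<\theta\}$ contributes at most $C\theta^{1/4}$ to this expression. Choose $\theta$ small. ∎

The second lemma says that a nearly optimal set has no substantially smaller subset that is nearly optimal.

**Lemma 4.5.** *For each $a\in(0,1/4)$ there are $b,C_a,\beta_a>0$ such that the following holds for $\beta\ge\beta_a$. With probability at least $1-C_a/N$,*
$$H(S)+H(T)\le2\bar H-bN$$
*for all $T\subset S$ with $|T|,\ |S\setminus T|,\ |S^c|\ge aN$.*

*Proof.* Suppose first that the entries of $X$ are centered Gaussian variables of variance $1/N$. Fix allowed sizes $|S|=k$ and $|T|=l$. Let $(S,T)$ be the almost surely unique maximizer of $H(S)+H(T)$ among nested pairs of these sizes. Put
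$$U=\Big\{i\notin S:\ \sum_{j\in T}(X_{i,j}+X_{j,i})\ge1\Big\}.$$

*Step 1: $\mathbb E|U|\ge pN$ for some $p=p(a)>0$.* The variables $z_j=X_{1,j}+X_{j,1}$, $j\ge2$, are independent with variance $2/N$. Apart from them, $H$ depends only on $X_{1,1}$ and on the entries outside the first row and column. Let $\mathcal F$ be generated by these latter entries and $X_{1,1}$. The best pair $(S^0,T^0)$ that avoids site $1$ is $\mathcal F$-measurable.

By symmetry, $\mathbb P(1\notin S)=1-k/N\ge a$, and on this event $(S,T)=(S^0,T^0)$. Given $\mathcal F$, the sum $\sum_{j\in T^0}z_j$ is centered with variance at most $2$. So for a suitable $K=K(a)$ the event
$$\Omega=\Big\{1\notin S,\ \sum_{j\in T^0}z_j\ge1-K\Big\}$$
has probability at least $a/2$.

Shift $z$ by the $\mathcal F$-measurable vector
$$y_j=\frac Kl\quad(j\in T^0),\qquad y_j=-\frac{2K}{k-l-1}\quad(j\notin T^0,\ j\ne1).$$
The value of a pair avoiding site $1$ does not change. Consider a nested pair of sizes $k,l$ whose larger set contains $1$. That set has at least $k-l-1$ further sites outside $T^0$, so its energy changes by at most $K-2K$. The energy of the smaller set changes by at most $K$. The value of the pair therefore does not increase.

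On $\Omega$, the pair $(S^0,T^0)$ thus remains the maximizer after the shift, and site $1$ then belongs to $U$. Moreover $N|y|^2\le K'$ for a constant $K'=K'(a)$. The density of the law of $z+y$ with respect to that of $z$ has second moment $\exp(N|y|^2/2)$. The Cauchy–Schwarz inequality gives
$$a/2\le\mathbb P(\Omega)\le\mathbb P(1\in U)^{1/2}\,\mathrm e^{K'/4}.$$
Step 1 follows by symmetry.

*Step 2: improving $T$.* Add each site of $U$ to $T$ independently with probability $q$. The mean energy of the resulting set is at least
$$H(T)+q|U|+q^2H(U)-\sum_i|X_{i,i}|.$$
The Gaussian maximal inequality gives $\mathbb EH(U)\ge\mathbb E\min H\ge-CN$. Hence
$$\mathbb E\bar H\ge\mathbb EH(T)+(qp-Cq^2)N-\sqrt N.$$
Choosing $q$ small and using $H(S)\le\bar H$, we obtain $b=b(a)>0$ such that
$$\mathbb E[H(S)+H(T)]\le2\,\mathbb E\bar H-4bN+\sqrt N.$$
Let $\widehat H$ be the maximum of $H(S)+H(T)$ over all pairs in the statement. By Gaussian concentration, maximizing over $(k,l)$ adds at most $C\sqrt{N\log N}$ to the expectation. Thus $\mathbb E[\widehat H-2\bar H]\le-3bN$ for large $N$.

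*Step 3: admissible entries.* Both $\widehat H$ and $\bar H$ are maxima of at most $4^N$ linear forms in $X$ with coefficients in $[0,2]$. Replace such a maximum by the corresponding free energy at inverse temperature $t$. The error is at most $N\log4/t$, and the third derivatives are at most $Ct^2$.

Both the Gaussian and the admissible entries satisfy $N\mathbb E|X_e|^3\le C\beta^{-5/2}$. Exchanging the entries one at a time, as in [4], therefore changes the expected maximum by at most
$$CN\big(t^{-1}+t^2\beta^{-5/2}\big).$$
For $t=\beta^{5/6}$ this is $O(N\beta^{-5/6})$. Hence $\mathbb E[\widehat H-2\bar H]\le-2bN$ for admissible $X$ and large $\beta$. The Efron–Stein inequality gives $\operatorname{Var}(\widehat H-2\bar H)\le CN$, and Chebyshev's inequality finishes the proof. ∎

**The lower bound.** Apply Lemma 4.5 with $a=\min(a_0,\theta/2,1/5)$. Outside a set of $\mathbb E\langle\cdot\rangle$-probability $C/N$, the conclusions of Lemmas 4.3(b) and 4.5 hold and, by (5),
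$$H(S),\,H(S')\ge\bar H-2N/\beta>\bar H/2.$$
In particular, $S$ and $S'$ each miss at least $a_0N$ sites.

Suppose in addition that $D\ge\theta$. Exchanging the samples if necessary, we have $|S\setminus S'|\ge aN$. Let $T=S\cap S'$. If $|T|<aN$, Lemma 4.3(b) gives $\bar H-H(T)\ge c_1N/2$. Otherwise Lemma 4.5 gives $\bar H-H(T)\ge bN-2N/\beta$. In both cases $\bar H-H(T)\ge cN$.

Since $\bar H-H(T)$ is always nonnegative, Lemma 4.4 gives
$$\frac\beta N\,\mathbb E\langle\bar H-H(S\cap S')\rangle\ge c-\frac{C\beta}N .$$
On the other hand, (4) and Theorem 2.3(a) give
$$\frac\beta N\,\mathbb E\langle\bar H-H(S)\rangle\le\frac{CL^2}{\beta^2}.$$
Subtracting proves $\Lambda(X)\ge c$ for large $\beta$. ∎

### 4.3 Proof of Theorem 2.2

Take $\beta=\varepsilon^{-2/5}$. Since $\varepsilon\ge\varepsilon(J)\ge N^{-1/2}$, we have $N\ge\beta^5$.

**Truncation.** Let $Z=J/\sqrt N$. Its entries satisfy $N\mathbb E|Z_e|^5\le\beta^{-15/2}$. Hölder's inequality between the second and fifth moments gives $N\mathbb EZ_e^4\le\beta^{-5}$. Moreover,
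$$N\,\mathbb E\big[|Z_e|^n\mathbf 1\{|Z_e|>1/(4\beta)\}\big]\le C\beta^{-n-5/2},\qquad n=1,2,3. \tag{13}$$
Let $Z'_e$ be $Z_e\mathbf 1\{|Z_e|\le1/(4\beta)\}$ minus its mean. By (13),
$$N\mathbb E|Z_e-Z_e'|\le C\beta^{-7/2},\qquad \sigma^2:=N\operatorname{Var}Z_e'=1-O(\beta^{-9/2}).$$
For large $\beta$, the matrix $Z'/\sigma$ is $\beta$-admissible, and $N\mathbb E(Z_e'/\sigma)^3=s(J)+O(\beta^{-7/2})$.

Passing from $Z$ to $Z'$ changes $\mathbb E\bar H$ by at most $N^2\mathbb E|Z_e-Z_e'|\le CN\beta^{-7/2}$. Dividing by $\sigma$ changes it by $O(N\beta^{-9/2})$, by Lemma 4.3(a). We treat $Y$ in the same way, and call the two resulting entry laws $\mu$ (for $J$) and $\nu$ (for $Y$). Then
$$\Delta:=N\Big(\int x^3\,d\mu-\int x^3\,d\nu\Big)=s(J)-s(Y)+O(\beta^{-7/2}),\qquad|\Delta|\le3\beta^{-5/2}.$$

**Interpolation.** For $t\in[0,1]$ let $X^t$ have independent entries with law $t\mu+(1-t)\nu$. This matrix is $\beta$-admissible. Write $F_e(x)$ for $F(X^t)$ with entry $e$ set to $x$. Then
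$$\frac d{dt}\mathbb EF(X^t)=\sum_e\mathbb E\int F_e(x)\,(\mu-\nu)(dx).$$
Expand $F_e$ to third order at zero. The terms of order at most two cancel. By (6) and stability, the remainder is at most $C\beta^2\chi_ex^4$. Using (3) and Lemma 4.3(c), we obtain
$$\frac d{dt}\mathbb EF(X^t)=\frac{\Delta}{6N}\sum_e\mathbb EF_e'''(0)+O(N\beta^{-3}).$$

Lemma 4.1 with $f=\chi_e$ gives
$$\mathbb EF_e'''(0)=N\,\mathbb E[X^t_e\chi_e]+O(\beta^{-1/2}\mathbb E\chi_e).$$
The product $\eta_e\eta_e'$ equals $1$ exactly when both indices of $e$ lie in $S\cap S'$. Therefore
$$\sum_eX^t_e\chi_e=\beta\sum_eX_e^t\langle\eta_e-\eta_e\eta'_e\rangle=\beta\big\langle H(S)-H(S\cap S')\big\rangle .$$
Combining these formulas with the bound on $|\Delta|$ yields
$$\frac1N\frac d{dt}\mathbb EF(X^t)=\frac\Delta6\,\Lambda(X^t)+O(\beta^{-3}).$$

Integrate over $t$ and set $\lambda=\frac16\int_0^1\Lambda(X^t)\,dt$. By Theorem 2.3(b), $\lambda$ lies between two positive absolute constants. By (4) and Theorem 2.3(a), replacing $F$ by $\bar H$ at the two endpoints costs at most $CNL^2\beta^{-3}$ in expectation. The total error per particle is
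$$O(L^2\beta^{-3})=O\big(\varepsilon^{6/5}\log^2(1/\varepsilon)\big).\qquad∎$$

### 4.4 Proof of Theorem 2.1

For the couplings (2),
$$s(\pm J)=\pm\frac\kappa{\sqrt d},\qquad \varepsilon(\pm J)=\frac{(\mathbb E|\xi|^5)^{1/3}}{\sqrt d}.$$
A standard Gaussian matrix $G$ has $s(G)=0$ and $\varepsilon(G)\le2/\sqrt d$. Apply Theorem 2.2 to the pairs $(J,G)$ and $(-J,G)$, with $\varepsilon=2(\mathbb E|\xi|^5)^{1/3}/\sqrt d$. The error is at most $C_\xi\,d^{-3/5}\log^2d$, which proves (c).

If $\kappa>0$ and $d_0$ is large, this error is at most $c_0\kappa/(2\sqrt d)$. This proves (a) with $c=c_0/2$.

By (a), $m_{\max,N}-m_{\min,N}$ has mean at least $2c\kappa/\sqrt d$. By the Efron–Stein inequality, its variance is at most $4/N$. Chebyshev's inequality bounds the probability in (b) by $4\rho/(c\kappa)^2$.

The case $\kappa<0$ follows on replacing $J$ by $-J$. ∎

## 5 Conclusions and open problems

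For couplings with a finite fifth moment and large average degree, the third moment gives the first correction to universality in random QUBO. The correction has a definite sign because configurations can be intersected, and intersecting two distant nearly optimal configurations costs an extensive amount of energy.

The main open problem is Conjecture 3.1. A proof would seem to require the limiting joint law of the distance between two samples and the energy of their intersection.

In the dense case, the gap between the two optima has the same order as our bound on their fluctuations. There our result concerns expectations only, and it would be interesting to find the limit of $\mathbb P(m_{\max,N}>m_{\min,N})$.

We have also not determined the weakest moment assumption for Theorem 2.1, or which optimum is larger for an asymmetric law with $\kappa=0$. The exponent $3/5$ in Theorem 2.1(c) is probably not optimal.
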